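# How Many Hierarchical Multiscale Basis Functions Can Be Exactly Local?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical super-localized bases approximate the responses of an elliptic operator to piecewise constant sources by locally supported functions. We ask how many of these responses can be locally supported without any approximation, when the coefficient is an arbitrary bounded, symmetric, uniformly elliptic matrix field. On dyadic meshes of the unit square, the answer is at most two out of three on each level, up to a boundary layer. The proportion is attained by a coefficient that depends on the level but has fixed contrast. We also quantify the obstruction. For every planar coefficient, patch order $m$ and mesh size $H\lesssim m^{-2}$, the localization error of a basis of sources, divided by its lower Riesz bound, is at least $H\exp(-Cm^\gamma)$, where $C$ and $\gamma$ depend only on the contrast. For coefficients of constant determinant one can take $\gamma=2$, the exponent of the known super-localization estimate. In three dimensions, suitable coefficients bring the proportion arbitrarily close to one, at the price of larger patches and a contrast that depends on the patch size.

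**Keywords:** hierarchical basis, superlocalization, rough coefficients, non-radiating sources, unique continuation

**AMS subject classifications:** 65N30, 65N15, 35B60

## 1 Introduction

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. By a *coefficient* we mean a measurable symmetric matrix field $\mathbf A$ whose eigenvalues lie in some interval $[\alpha,\beta]\subset(0,\infty)$. Its contrast is $\beta/\alpha$. For $g\in L^2(\Omega)$, the response $\mathcal A^{-1}g$ is the function $u\in H^1_0(\Omega)$ with
$$
a(u,v):=\int_\Omega(\mathbf A\nabla u)\cdot\nabla v\,dx=(g,v)_{L^2(\Omega)}\qquad\text{for all }v\in H^1_0(\Omega).
$$
Let $\mathcal T_\ell$ be the Cartesian mesh of size $H_\ell=2^{-\ell}$, with $N_\ell$ elements. Let $\Pi_\ell$ be the $L^2$-projection onto the piecewise constants $\mathbb Q^0(\mathcal T_\ell)$, and put
$$
\mathcal V_\ell=\mathcal A^{-1}\mathbb Q^0(\mathcal T_\ell),\qquad \mathcal W_\ell=\mathcal V_\ell\cap\ker\Pi_{\ell-1}.
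$$
The space $\mathcal W_\ell$ is the $a$-orthogonal complement of $\mathcal V_{\ell-1}$ in $\mathcal V_\ell$ and has dimension $(1-2^{-d})N_\ell$.

These spaces underlie the Localized Orthogonal Decomposition [12] and its multiresolution versions [14, 4], which equip them with exponentially decaying bases. The Super-Localized Orthogonal Decomposition [8] looks for local sources whose patch responses have a very small conormal derivative. Hauck, Ma and Peterseim [7] recently proved, for every coefficient, that each interior patch of order $m$ carries a source for which this error decays like $\exp(-cm^{d/(d-1)})$. They also discuss related work of Mohr and Jin. In one dimension the error can be made zero [8]. A lower bound of a different kind, for the approximation error of fixed-patch constructions, is given in [17].

Garay, Mohr, Peterseim and Zimmer [6] use super-localized functions to build a hierarchical basis. Ideally, its members on level $\ell$ would belong to $\mathcal W_\ell$ and have local support. The authors observe that their local problems do not always deliver this, and they leave open whether locally supported basis functions can be obtained in another way [6, Section 2.3]. For constant coefficients one expects none, because sources with corners radiate [3]; see also the nonexistence result for prewavelets in [11]. Such arguments use regularity of the coefficient and do not apply to rough media.

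We therefore ask *what proportion of a level can be exactly local for the most favorable coefficient*. Our answers are as follows.

- In two dimensions, local functions span at most half of $\mathcal V_\ell$ and hence at most two thirds of $\mathcal W_\ell$, up to a boundary layer (Theorem 3.2). For fixed patch order and fine levels, this answers the question of [6] negatively for every planar coefficient.
- Both proportions are attained on any prescribed level by a matrix-valued coefficient of fixed contrast (Theorem 3.6).
- For every planar coefficient and sufficiently fine meshes, the localization error of a stable basis cannot decay faster than $\exp(-Cm^\gamma)$. If $\det\mathbf A$ is constant, then $\gamma=2$ (Theorem 4.2).
- In three dimensions, the proportion can be arbitrarily close to one, with patch size and contrast independent of the prescribed level (Theorem 5.2).

We work with the exact operator $\mathcal A^{-1}$. Remark 3.4 treats its finite element approximation. The planar bounds use the unique continuation theory presented in [1]. The three-dimensional construction adapts the frequency cascade of Pliś [15] and Miller [13], which Filonov [5] used to produce a compactly supported eigenfunction.

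Section 2 collects definitions and tools. Section 3 counts local functions in the plane, and Section 4 bounds the localization error from below. Section 5 treats three dimensions. Two technical proofs are deferred to the appendices.

## 2 Local functions and non-radiating sources

### 2.1 Definitions

A function in $\mathcal V_\ell$ is *$k$-local* if it vanishes outside a box made of at most $k$ elements of $\mathcal T_\ell$ in each direction. Its source then vanishes outside that box as well. For a subspace $\mathcal X\subset\mathcal V_\ell$, let $\operatorname{loc}_k(\mathcal X)$ be the dimension of the span of its $k$-local members.

The patch of order $m$ around an element consists of that element and $m$ surrounding layers of the same mesh. The level-$\ell$ functions of [6] live on patches around elements of $\mathcal T_{\ell-1}$, which corresponds to $k=4m+2$.

Let $a_\omega$ be the energy form on a Lipschitz domain $\omega$. We call $g\in L^2(\omega)$ *non-radiating in $\omega$* if some $\psi\in H^1_0(\omega)$ satisfies
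$$
a_\omega(\psi,v)=(g,v)_{L^2(\omega)}\qquad\text{for all }v\in H^1(\omega).\tag{2.1}
$$
If $\omega\subset\Omega$, the zero extension of $\psi$ then equals $\mathcal A^{-1}g$, whatever the coefficient is outside $\omega$.

Let $\mathcal H(\omega)$ be the space of $\mathbf A$-harmonic functions in $H^1(\omega)$. Following [8, 7], we measure the localization error on a patch away from $\partial\Omega$ by
$$
\sigma_\omega(g)=\sup_{0\ne v\in\mathcal H(\omega)}\frac{(g,v)_{L^2(\omega)}}{\|v\|_{H^1(\omega)}}.
$$
The conormal derivative of the patch response acts on $v\in\mathcal H(\omega)$ as $-(g,v)$. Hence lower bounds for $\sigma_\omega$ also hold for the conormal derivative norm used in [6].

### 2.2 Two tools

The first tool is propagation of smallness, which in the plane needs no regularity of the coefficient [1]. Let $O\subset\mathbb R^2$ be bounded, open and connected, and let $O_1,O_2\Subset O$ be nonempty and open. Every $\mathbf A$-harmonic $u\in L^2(O)$ satisfies
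$$
\|u\|_{L^2(O_2)}\le C\|u\|_{L^2(O_1)}^{\theta}\|u\|_{L^2(O)}^{1-\theta}.\tag{2.2}
$$
Here $C$ and $\theta\in(0,1)$ depend only on the contrast and on the three sets up to translation and scaling. In particular, *unique continuation* holds: if $u$ vanishes on a nonempty open subset of $O$, then $u=0$.

The second tool builds a coefficient from a solution. We call a function $\psi$ and a vector field $q$ *compatible* if, for some $c,C>0$,
$$
q\cdot\nabla\psi\ge c|\nabla\psi|^2,\qquad |q|\le C|\nabla\psi|\qquad\text{almost everywhere.}
$$

**Lemma 2.1.** *If $\psi$ and $q$ are compatible, then $q=\mathbf A\nabla\psi$ for some coefficient $\mathbf A$.*

*Proof.* Put $p=\nabla\psi$. Take $\mathbf A=I$ where $p=0$. Elsewhere use the quasi-Newton formula
$$
\mathbf A=I-\frac{p\otimes p}{|p|^2}+\frac{q\otimes q}{q\cdot p}.
$$
This matrix is positive semidefinite and maps $p$ to $q$. Its norm is at most $1+C^2/c$, and its determinant is $q\cdot p/|p|^2\ge c$. ∎

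We also use changes of variables. A bi-Lipschitz map $F$ transforms (2.1) into an identity of the same form on $F(\omega)$, with a new coefficient, response $\psi\circ F^{-1}$ and source $(g/|\det DF|)\circ F^{-1}$.

## 3 Counting local functions in two dimensions

Throughout this section, $d=2$.

### 3.1 An upper bound for every coefficient

Let $T$ be an element that does not touch $\partial\Omega$. For an open edge $e$ of $T$, let $D_e$ be the open rectangle formed by $T$ and its neighbor across $e$. We call $\phi\in H^1(T)$ an *$e$-solution* if its zero extension belongs to $H^1(D_e)$ and solves $-\operatorname{div}(\mathbf A\nabla\phi)=\chi_T$ weakly in $D_e$.

**Lemma 3.1.** *For each edge $e$ there is at most one $e$-solution. No function is an $e$-solution for all four edges.*

*Proof.* The difference of two $e$-solutions is $\mathbf A$-harmonic in $D_e$ and vanishes on the neighbor. By unique continuation it is zero.

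Suppose that $\phi$ is an $e$-solution for all four edges. A partition of unity gives $a_T(\phi,v)=\int_Tv\,dx$ for all smooth $v$ that vanish near the vertices. These functions are dense in $H^1(T)$, since points have zero capacity. Taking $v=1$ yields $|T|=0$, a contradiction. ∎

**Theorem 3.2.** *For every planar coefficient and all $\ell,k\ge1$,*
$$
\operatorname{loc}_k(\mathcal W_\ell)\le\operatorname{loc}_k(\mathcal V_\ell)\le\Big(\frac12+4kH_\ell\Big)N_\ell.
$$
*In particular, if $16kH_\ell<1$, then neither $\mathcal V_\ell$ nor $\mathcal W_\ell$ has a basis of $k$-local functions.*

*Proof.* Let $\mathcal K\subset\mathbb Q^0(\mathcal T_\ell)$ be the space of sources whose responses vanish on all elements touching $\partial\Omega$. The source of a $k$-local function either belongs to $\mathcal K$ or is supported in the outermost $k$ layers. These layers contain at most $4kH_\ell N_\ell$ elements. It therefore suffices to show that
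$$
\dim\mathcal K\le N_\ell/2.\tag{3.1}
$$

Order the elements row by row, from top to bottom and from left to right. We call this the northwest order, and its reflections give three more orders. An element is *leading* for an order if it is the first element on which some $g\in\mathcal K$ is nonzero. By Gaussian elimination, each order has exactly $\dim\mathcal K$ leading elements.

Let $T$ be the first element, in the northwest order, on which $g\in\mathcal K$ is nonzero. Then $T$ does not touch $\partial\Omega$. The closed elements preceding $T$ form a set with connected interior that contains the top row. The function $\psi=\mathcal A^{-1}g$ is $\mathbf A$-harmonic there and vanishes on the top row, so it vanishes on the whole set. This set includes the northern and western neighbors of $T$. Hence $\psi|_T/g|_T$ is an $e$-solution for both edges at the northwest corner. The same holds for the other orders and their corners.

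Suppose that an element were leading for three orders. Three corners of a square link all four edges. By uniqueness, the corresponding $e$-solutions would coincide, contradicting Lemma 3.1. Thus each element is leading for at most two orders, and $4\dim\mathcal K\le2N_\ell$.

The last assertion follows from $\dim\mathcal W_\ell=3N_\ell/4$. ∎

*Remark 3.3.* Suppose that, within each element, $\mathbf A$ is constant near each corner, as in the experiments of [6]. In coordinates centered at a leading corner, unique continuation forces the two $e$-solutions to equal $-x_1^2/(2\mathbf A_{11})$ and $-x_2^2/(2\mathbf A_{22})$ near that corner. They cannot coincide, so $\mathcal K=\{0\}$. This is an elementary case of the corner phenomenon in [3].

*Remark 3.4.* Fix $\mathbf A$ and $\ell$, and replace $\mathcal A^{-1}$ by its $\mathcal Q_1$ approximation on a dyadic mesh of size $h<H_\ell$. The space $\mathcal K$ is the kernel of a linear map on a finite-dimensional space, and the discrete maps converge to that map. Since rank is lower semicontinuous, Theorem 3.2 persists for all sufficiently small $h$.

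For fixed $h$, large patches behave differently. An interior $k\times k$ box has only $4kH_\ell/h$ boundary nodes, so it supports at least $k^2-4kH_\ell/h$ independent discrete responses.

### 3.2 A coefficient that attains the bound

Equality in the count would require each element to be leading for two orders. This suggests pairing the elements into dominoes.

**Lemma 3.5.** *Let $\omega$ be the rectangle formed by two adjacent congruent squares $T,T'$. There is a coefficient on $\omega$ for which $\chi_T-\chi_{T'}$ is non-radiating and has a response of mean zero.*

*Proof.* We work on the unit disc $\mathbb D$ and change variables at the end.

*Step 1: the response.* For $z=(x,y)\in\mathbb D$, put $\rho=(1-|z|^2)/2$ and
$$
\psi(z)=\Psi(\rho,y),\qquad \Psi(\rho,y)=\frac{\rho^2y}{\sqrt{\rho^2+y^2}}.\tag{3.2}
$$
Then $\nabla\psi=(-x\Psi_\rho,\ \Psi_y-y\Psi_\rho)$, where
$$
\Psi_\rho=\frac{\rho y(\rho^2+2y^2)}{(\rho^2+y^2)^{3/2}},\qquad \Psi_y=\frac{\rho^4}{(\rho^2+y^2)^{3/2}}.
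$$
Thus $\psi\in H^1_0(\mathbb D)$ is odd in $y$ and $|\nabla\psi|\le3\rho$. Its second derivatives are bounded, because $\Psi$ is homogeneous of degree two.

A critical point must have $x=0$ and $y^2/\rho+2y^4/\rho^3=1$. The left side increases in $|y|$ from $0$ to $\infty$, with positive derivative for $y\ne0$. There are therefore exactly two critical points, a nondegenerate maximum $P=(0,y_*)$ and a nondegenerate minimum $-P$.

*Step 2: fluxes where the gradient degenerates.* In the collar $\rho<1/4$, define
$$
q_0=-\operatorname{sgn}(y)\frac{\rho z}{|z|^2}-\frac{\operatorname{sgn}(x)}2\nabla^\perp(\rho^2-y^2)_+,\qquad \nabla^\perp=(-\partial_y,\partial_x).
$$
The first field is tangent to $y=0$. The second is supported in $|x|>1/2$ and is divergence free. Hence $-\operatorname{div}q_0=-\operatorname{sgn}(y)$, and $|q_0|\le C\rho$. Moreover,
$$
q_0\cdot\nabla\psi=\rho\Big(|\Psi_\rho|-\frac{|y|\Psi_y}{|z|^2}\Big)+\chi_{\{|y|<\rho\}}|x|(\rho\Psi_y+y\Psi_\rho).
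$$
Since $|y|\Psi_y\le\rho|\Psi_\rho|$, the first term is at least $\rho|\Psi_\rho|/2$. We have $|\Psi_\rho|\ge\rho/\sqrt2$ for $|y|\ge\rho$, and $\Psi_y\ge\rho/\sqrt8$ for $|y|<\rho$. Therefore $q_0\cdot\nabla\psi\ge c\rho^2$, and $q_0$ is compatible with $\psi$ in the collar.

Near $\pm P$, the fields $q_\pm=\mp(z\mp P)/2$ are compatible with $\psi$ and satisfy $-\operatorname{div}q_\pm=\pm1$.

*Step 3: the source.* For small $\varepsilon>0$, choose smooth cutoffs with values in $[0,1]$ and gradients $O(1/\varepsilon)$ as follows.

- The function $\eta_0=\eta_0(\rho)$ equals $1$ for $\rho\le\varepsilon$ and $0$ for $\rho\ge2\varepsilon$.
- The functions $\eta_\pm$ are radially nonincreasing about $\pm P$. They equal $1$ within distance $\varepsilon$ and $0$ beyond distance $2\varepsilon$.

With the polar angle $\vartheta$, set
$$
\tilde q=\sum_{i\in\{0,+,-\}}\eta_iq_i+\varepsilon\Big(1-\sum_i\eta_i\Big)\nabla\psi,\qquad g=\operatorname{sgn}\sin(\vartheta+\pi\eta_0).
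$$
The field $\tilde q$ is compatible with $\psi$ on $\mathbb D$.

The residual $f=g+\operatorname{div}\tilde q$ has mean zero and vanishes near $\partial\mathbb D$ and near $\pm P$. It is bounded uniformly in $\varepsilon$ and converges to $\operatorname{sgn}(y)$ in $L^1$ as $\varepsilon\to0$. In a fixed neighborhood of $P$, and for small $\varepsilon$,
$$
f=(1-\eta_+)(1+\varepsilon\Delta\psi)+\nabla\eta_+\cdot(q_+-\varepsilon\nabla\psi)\ge0.
$$
Likewise $f\le0$ near $-P$. We claim that, for small $\varepsilon$,
$$
\int_{\{\psi>s\}}f\,dz\ge0\qquad\text{for all }s\in\mathbb R.\tag{3.3}
$$
For $|s|$ above some fixed $s_0<\psi(P)$, this follows from the two sign conditions and the zero mean. For $|s|\le s_0$, the integral converges uniformly to $|\{\psi>|s|\}|\ge|\{\psi>s_0\}|>0$.

Fix such an $\varepsilon$. By (3.3) and Lemma A.1, there is a bounded field $w$, compactly supported in $\mathbb D\setminus\{\pm P\}$, with $-\operatorname{div}w=f$ and $w\cdot\nabla\psi\ge0$. Then $q=\tilde q+w$ is compatible with $\psi$. It satisfies $-\operatorname{div}q=g$ and is $O(\rho)$ at the boundary. By Lemma 2.1, $g$ is non-radiating in $\mathbb D$ for some coefficient.

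*Step 4: change of variables.* The twist $z\mapsto e^{i\pi\eta_0}z$ preserves area and sends $\{g=\pm1\}$ to the two half-discs. Next map each circle of radius $r$ at constant speed onto $\partial(-r,r)^2$, fixing the horizontal axis. This map is bi-Lipschitz with Jacobian $4/\pi$. Finally, an affine map sends the two half-squares to $T$ and $T'$.

The composition has constant Jacobian. The transformed source is therefore a multiple of $\chi_T-\chi_{T'}$, and its response still has mean zero. ∎

**Theorem 3.6.** *There is a constant $\kappa$ with the following property. For each $\ell\ge1$, some planar coefficient of contrast at most $\kappa$ satisfies*
$$
\operatorname{loc}_2(\mathcal W_\ell)\ge\tfrac12N_\ell=\tfrac23\dim\mathcal W_\ell.
$$

*Proof.* Divide every element of $\mathcal T_{\ell-1}$ into two dominoes, and place a scaled copy of the coefficient from Lemma 3.5 on each. This gives $N_\ell/2$ nonzero responses supported on different dominoes. Each has mean zero and is supported in a single element of $\mathcal T_{\ell-1}$, so it belongs to $\mathcal W_\ell$. ∎

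For this coefficient, two of the three basis functions attached to each parent element need no oversampling and are exactly $a$-orthogonal to $\mathcal V_{\ell-1}$.

## 4 Lower bounds for the localization error

We keep $d=2$ and normalize $\alpha=1$, which does not change $\sigma_\omega$. In this section and in Appendix B, constants depend only on the contrast.

By Lemma 3.5, no positive lower bound can hold for individual sources. Instead we find a large set of elements on which every source radiates, and show that a basis cannot avoid that set.

### 4.1 Sets on which every source radiates

**Lemma 4.1.** *Divide $Q=(0,1)^2$ into $M^2$ congruent squares, and let $\mathbf A$ be a coefficient on $Q$.*

*(a) If $M=32^J$ with $J\ge1$, there is a set $S$ of $225^J$ squares such that*
$$
\sigma_Q(g)\ge\exp(-CM^{\gamma_0})\|g\|_{L^2(Q)}
$$
*for every piecewise constant $g$ supported on $S$.*

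*(b) If $\det\mathbf A$ is constant, then for every $M$ the same inequality holds with $\gamma_0=2$ on some set $S$ of at least $cM^2$ squares.*

*Proof.* We prove (a) here and (b) in Appendix B.

Divide $Q$ into $32\times32$ squares and keep those whose row and column both belong to $\{2,4,\dots,30\}$. Repeat this in every retained square, and let $S$ be the $J$-th generation. Distinct squares of one generation are at least one side length apart.

Let $\|g\|_{L^2}=1$ and $\epsilon=\sigma_Q(g)$. Extend $\mathbf A$ by the identity to $Q^*=(-1,2)^2$, and let $u\in H^1_0(Q^*)$ be the response to $g$. If $f$ is supported in $Q^*\setminus Q$, its response $v$ is $\mathbf A$-harmonic in $Q$. Hence $(u,f)=(g,v)\le C\epsilon\|f\|_{L^2}$, and
$$
\|u\|_{L^2(Q^*\setminus Q)}\le C\epsilon,\qquad \|u\|_{L^2(Q^*)}\le C.
$$

For a square $Q'$ of the construction with side length $s$, define its frame by
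$$
\Gamma(Q')=\{x:s/8<\operatorname{dist}_\infty(x,Q')<s/4\}.
$$
If $Q'$ is not in the last generation, remove its closed children from $\{\operatorname{dist}_\infty(\cdot,Q')<s/2\}$. The remaining set is connected, and $u$ is $\mathbf A$-harmonic on it. It compactly contains the frames of $Q'$ and of its children. Up to scaling, this configuration is always the same. Thus (2.2) gives, for each child $Q''$,
$$
\|u\|_{L^2(\Gamma(Q''))}\le C\|u\|_{L^2(\Gamma(Q'))}^\theta.
$$
Iteration yields $\|u\|_{L^2(\Gamma(T))}\le C\epsilon^{\theta^J}$ for all $T\in S$. The constant is independent of $J$ because $\sum_j\theta^j$ converges.

Now test the equation with a cutoff that equals one near $T$ and decreases to zero in the middle of $\Gamma(T)$. By the Caccioppoli inequality,
$$
M^{-2}\,\big|g|_T\big|\le CM\|u\|_{L^2(\Gamma(T))}.
$$
Since $\|g\|_{L^\infty}\ge1$, we obtain $1\le CM^3\epsilon^{\theta^J}$. As $\theta^{-J}$ is a fixed power of $M$, the assertion follows. ∎

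### 4.2 Consequences for one-level and hierarchical bases

Let $\{g_i\}$ be a basis of $\mathbb Q^0(\mathcal T_L)$, with each $g_i$ supported in a patch $\omega_i$. We say that it has *patch order $m$* in either of two cases.

- *One level:* each element of $\mathcal T_L$ contributes one source on its patch of order $m$.
- *Hierarchical:* there is one global source, and each element of $\mathcal T_0,\dots,\mathcal T_{L-1}$ contributes three sources on its patch of order $m$.

Let $\mathbf G$ be the $L^2$ Gram matrix of the basis. Let $\sigma$ be the maximum of $\sigma_{\omega_i}(g_i)$ over the patches that do not touch $\partial\Omega$. A quotient of the form $\sigma/\sqrt{\lambda_{\min}(\mathbf G)}$ governs the first compression error in [6, Section 4.1].

**Theorem 4.2.** *There are constants $C$ and $\gamma$, depending only on the contrast, such that the following holds for every planar coefficient. If $m\ge1$ and $Cm^2H_L\le1$, then every basis of patch order $m$ satisfies*
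$$
\frac{\sigma}{\sqrt{\lambda_{\min}(\mathbf G)}}\ge H_L\exp(-Cm^\gamma).
$$
*If $\det\mathbf A$ is constant, then $\gamma=2$ is admissible and the condition $CmH_L\le1$ suffices.*

*Proof.* Choose a power of two $M$ for which the set in Lemma 4.1 has at least $14mM$ squares. In case (a), this is possible with $M\le32(14m)^2$, because $(225/32)^2>32$. In case (b), it is possible with $M\le Cm$. By the condition on $H_L$, there is a dyadic square $B\Subset\Omega$ consisting of $M\times M$ elements. Apply Lemma 4.1 to the rescaled coefficient on $B$.

Let $Y$ be the span of the sources whose patches lie in $B$. In the one-level case, $\dim Y\ge M^2-4mM$. In the hierarchical case,
$$
\dim Y\ge3\sum_{j=1}^{\log_2M}\big(4^{-j}M^2-4m2^{-j}M\big)\ge M^2-1-12mM.
$$
In both cases $\dim Y+\#S>M^2$. Hence some nonzero $g=\sum_ic_ig_i\in Y$ is supported on $S$.

The sum has at most $M^2$ terms, and functions in $\mathcal H(B)$ restrict to functions in $\mathcal H(\omega_i)$. Therefore
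$$
\sigma_B(g)\le\sigma\sum_i|c_i|\le\frac{M\sigma}{\sqrt{\lambda_{\min}(\mathbf G)}}\|g\|_{L^2(B)}.
$$
On the other hand, scaling Lemma 4.1 to the side length $MH_L\le1$ gives
$$
\sigma_B(g)\ge MH_L\exp(-CM^{\gamma_0})\|g\|_{L^2(B)}.
$$
Comparing the two inequalities completes the proof. ∎

*Remark 4.3.* To bring the quotient below $H_L^2$, every planar coefficient requires $m\ge c|\log H_L|^{1/\gamma}$. For constant determinant, $m\ge c|\log H_L|^{1/2}$ is necessary. This is the order at which [7] guarantees one accurate source on each interior patch.

## 5 Local functions in three dimensions

Unique continuation can fail for $d=3$. We use this to suppress the field of a source by a surrounding shell. A field that has been suppressed is unaffected by further shells outside it, so many sources can be treated one after another.

### 5.1 A shell for one source

Write $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$.

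**Lemma 5.1.** *Let $U\Subset U'\subset\mathbb R^3$ be smooth bounded domains such that $\overline{U'}\setminus U$ is diffeomorphic to $\mathbb T^2\times[0,1]$, with ends $\partial U$ and $\partial U'$. Let $g\in L^2(U)$ have mean zero. Every coefficient on $U$ has an extension for which $g$, extended by zero, is non-radiating in $U'$.*

*Proof.* We attach a cylinder with coordinates $(x,t)\in\mathbb T^2\times[0,\infty)$ to $\partial U$. On it we construct a compatible pair $(u,q)$ with $\operatorname{div}q=0$ that continues a solution in $U$ and vanishes for large $t$. Lemma 2.1 then provides a coefficient on a finite cylinder, which we map onto the shell.

Pairs on consecutive slabs can be joined whenever $u$ and the normal flux $q_t$ agree at the interface.

*Step 1: switching a small term on or off.* Let $\mathbf A_0=\operatorname{diag}(\mathbf B,1)$, with $\mathbf B$ constant and positive definite. For $0\ne\nu\in\mathbb Z^2$ and $c\ne0$, the *mode*
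$$
u_1=ce^{-\mu t}\cos(\nu\cdot x+\varphi),\qquad \mu=(\nu\cdot\mathbf B\nu)^{1/2},
$$
is $\mathbf A_0$-harmonic. Its gradient satisfies $|\nabla u_1|\ge\min(\mu,|\nu|)\,|c|e^{-\mu t}$.

Let $w$ be $\mathbf A_0$-harmonic with mean zero on every cross-section. On a slab of length one, let $\eta(t)$ pass smoothly from $0$ to $1$, or conversely, and be constant near the ends. Set
$$
u=u_1+\eta w,\qquad q=\mathbf A_0\nabla u-\Big(\nabla_x\Delta_x^{-1}(2\eta'\partial_tw+\eta''w),\,0\Big).
$$
Then $\operatorname{div}q=0$. The operator $\nabla_x\Delta_x^{-1}$ is bounded on mean-zero functions in $L^\infty(\mathbb T^2)$. Thus the pair is compatible if the $C^1$ norm of $w$ on the slab is sufficiently small relative to the amplitude of $u_1$.

*Step 2: reduction to one mode.* Choose $\mathbf B$ with rationally independent entries $\mathbf B_{11},\mathbf B_{12},\mathbf B_{22}$. Then $\nu\cdot\mathbf B\nu$ determines $\nu$ up to sign. Since $g$ has mean zero, the Lax–Milgram lemma gives a finite-energy solution on $U$ with the infinite cylinder attached, unique up to a constant.

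After subtracting a constant, its Fourier expansion on the cylinder is a sum of modes with distinct decay rates. If the sum is empty, we are done. Otherwise the slowest mode dominates the remainder in $C^1$ as $t\to\infty$, and Step 1 switches off the remainder. We reach a cross-section on which
$$
u=c\cos(\nu\cdot x+\varphi),\qquad q_t=-\mu u.
$$
We call this the state $(c,\nu,\mu)$. The phase $\varphi$ stays fixed from now on.

*Step 3: changing the state.* Let $\nu'\in\mathbb Z^2$ be linearly independent of $\nu$, and let $\mu'\ge\mu$. Choose a new $\mathbf B$ with $\nu\cdot\mathbf B\nu=\mu^2$ and $\nu'\cdot\mathbf B\nu'=\mu^2/4$. Switch on a small mode with wave vector $\nu'$. It decays more slowly than the old mode and eventually dominates it. Then switch off the old mode. This gives a state $(c',\nu',\mu/2)$, where $c'/c>0$ can be made arbitrarily small.

Measuring $t$ from this cross-section, continue with
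$$
u=c'y(t)\cos(\nu'\cdot x+\varphi),\qquad y(t)=\cosh(\mu t/4)-2\sinh(\mu t/4).
$$
This function is $\mathbf A_0$-harmonic for $\mathbf B=\mu^2I/(16|\nu'|^2)$. Before the first zero of $y$, the function $y$ decreases and $-y'/y$ runs from $\mu/2$ to infinity. Stop when this ratio equals $\mu'$.

Two applications of this procedure give a compatible pair $(u_*,q_*)$ on a slab $0<t<\tau$. It leads from $(1,\nu,\mu)$ to $(b,2\nu,2\mu)$ with $0<b\le1/4$. The function $u_*$ is Lipschitz, and $q_*$ is bounded and divergence free.

*Step 4: the cascade.* Start at the cross-section $t_0$ reached in Step 2, and put $t_{j+1}=t_j+2^{-j}\tau$. On $t_j<t<t_{j+1}$, use
$$
u=cb^ju_*\big(2^jx,2^j(t-t_j)\big),\qquad q=c(2b)^jq_*\big(2^jx,2^j(t-t_j)\big).
$$
Traces and normal fluxes match, and the compatibility constants do not depend on $j$. Moreover, $u$, $\nabla u$ and $q$ tend to zero uniformly as $j\to\infty$. The pair therefore extends by zero beyond $t_0+2\tau$. ∎

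### 5.2 Almost all of a level

**Theorem 5.2.** *Let $d=3$, and let $k\ge8$ be a power of two. There is a constant $\kappa_k$ such that, for every level with $kH_\ell\le1$, some coefficient of contrast at most $\kappa_k$ satisfies*
$$
\operatorname{loc}_k(\mathcal V_\ell)\ge\Big(1-\frac6k\Big)\dim\mathcal V_\ell,\qquad \operatorname{loc}_k(\mathcal W_\ell)\ge\Big(1-\frac7k\Big)\dim\mathcal W_\ell.
$$

*Proof.* Divide $B=(0,k)^3$ into unit cubes, and let $B'=(1,k-1)^3$. Let $g_1,\dots,g_r$ be a basis of the mean-zero piecewise constants on $B'$. Then $r=(k-2)^3-1\ge k^3-6k^2$.

Enlarge $B'$ slightly, attach a thin handle and smooth the boundary. This gives a solid torus $U_0$ with $B'\Subset U_0\Subset B$. Outer parallel sets at small distances give domains
$$
U_0\Subset U_1\Subset\dots\Subset U_r\Subset B
$$
whose consecutive pairs satisfy the hypothesis of Lemma 5.1.

Start with $\mathbf A=I$ on $U_0$. At step $j$, extend the coefficient to $U_j$ so that $g_j$ is non-radiating there. The earlier responses are supported where the coefficient is already fixed, so they are unchanged. Finally put $\mathbf A=I$ on $B\setminus U_r$. All the $g_j$ are now non-radiating in $B$.

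Tile $\Omega$ with scaled copies of $B$. Each copy supports $r$ independent members of $\mathcal V_\ell$, which proves the first inequality. Membership in $\mathcal W_\ell$ imposes at most $k^3/8$ conditions per copy. The remaining dimension is at least $\frac78k^3-6k^2\ge(1-\frac7k)\frac78k^3$. ∎

## 6 Conclusion

In the plane, the largest proportion of exactly local functions on one level of the hierarchy is two thirds, up to boundary effects. With a fixed patch order and fine levels, the localization error accepted in [6] is therefore unavoidable for every coefficient. For stable bases it is bounded below by $H_L\exp(-Cm^\gamma)$, up to the stability constant, with $\gamma=2$ when the determinant is constant. In three dimensions the supremum of the proportion is one.

The extremal coefficients are matrix-valued and adapted to the level. We have not determined whether $\gamma=2$ holds for all planar coefficients, or whether a complete local basis can occur in three dimensions.

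## A Correcting a flux along level curves

**Lemma A.1.** *Let $\psi$ be given by (3.2), and put $U=\mathbb D\setminus\{\pm P\}$. Suppose that $f\in L^\infty(U)$ has compact support and mean zero, and satisfies (3.3). Then some bounded field $w$ with compact support in $U$ satisfies $-\operatorname{div}w=f$ and $w\cdot\nabla\psi\ge0$.*

*Proof.* The zero set of $\psi$ is the horizontal diameter. For $0<|s|<\psi(P)$, the level set $\{\psi=s\}$ is a compact regular curve in one half-disc. Each component encloses the only critical point of that half-disc. Two components would be nested and would have another critical point between them, so there is just one. It meets the segment from $-P$ to $P$ exactly once, since $\psi$ increases strictly along that segment.

By the coarea formula, $\Phi(s)=\int_{\{\psi>s\}}f\,dz$ is Lipschitz. It is nonnegative and vanishes outside $[-s_1,s_1]$ for some $s_1<\psi(P)$. Choose $0\le\chi\in C_c^\infty(U)$ positive on the part of the segment where $|\psi|\le s_1$. Define
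$$
I(s)=\int_{\{\psi=s\}}\chi|\nabla\psi|,\qquad w_1=\frac{\Phi(\psi)}{I(\psi)}\,\chi\nabla\psi,
$$
with $w_1=0$ where $|\psi|>s_1$. The function $I$ is smooth and positive on $[-s_1,s_1]$. Thus $w_1$ is Lipschitz, $w_1\cdot\nabla\psi\ge0$, and its flux through the level $s$ equals $\Phi(s)$.

The function $f_1=f+\operatorname{div}w_1$ is bounded and compactly supported, and it has integral zero over every superlevel set. Consequently,
$$
\int_{\{\psi=s\}}\frac{f_1}{|\nabla\psi|}=0\qquad\text{for almost every }s.\tag{A.1}
$$
We solve $\nabla^\perp\psi\cdot\nabla b=-f_1$ by integration along the level curves.

For small $|s|$, the support of $f_1$ meets the curve only in a graph over a fixed compact part of the horizontal diameter. Start the integration at one end of this graph. By (A.1), we can set $b=0$ on the rest of the curve.

For the remaining levels, start from the segment between $-P$ and $P$. By (A.1), the solution is single-valued. These curves, apart from those near $\pm P$ on which $b=0$, lie in a compact subset of $U$.

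Thus $b$ is bounded, measurable and compactly supported in $U$. The coarea formula gives $-\operatorname{div}(b\nabla^\perp\psi)=f_1$ weakly. The field $w=w_1+b\nabla^\perp\psi$ has the required properties. ∎

## B Estimate for coefficients of constant determinant

We prove Lemma 4.1(b). The test functions are the Gaussian kernels familiar from interpolation in the Fock space [16]. They oscillate rapidly within an element, so their averages could cancel. A random shift of the frequency prevents this on at least half of the selected elements.

*Step 1: isothermal coordinates.* We use the following consequences of the measurable Riemann mapping theorem and the standard distortion estimates [2]. If $\det\mathbf A$ is constant, there is a quasiconformal map $F$ of the plane, normalized by $F(0)=0$ and $F(1)=1$, such that $\phi\circ F$ is $\mathbf A$-harmonic in $Q$ for every entire function $\phi$. For some $p>2$ depending only on the contrast,
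$$
\|F\|_{L^\infty(Q)}+\|\nabla F\|_{L^p(Q)}\le C,\qquad |F(Q)|\ge c.
$$
Morrey's inequality on each square gives $\sum_T(\operatorname{diam}F(T))^p\le CM^{2-p}$. The images of diameter greater than $\Lambda/M$ therefore have total area at most $C\Lambda^{2-p}$. Fix $\Lambda$ so large that the remaining images cover at least half of $F(Q)$.

Put $Z=MF/\Lambda$. Then $|Z|\le r_0:=CM$ on $Q$. For every remaining square choose a point $z_T\in Z(T)$, so that $|Z-z_T|\le1$ on $T$.

Let $R$ be a large absolute constant. Among the remaining squares, let $S_0$ be a maximal family whose points $z_T$ are at least $R$ apart. The discs of radius $R+1$ about these points cover a set of area at least $cM^2$. Hence $\#S_0\ge cM^2/R^2$.

*Step 2: a random frequency.* For $T\in S_0$, define
$$
D_T(\xi)=\frac1{|T|}\int_Te^{\xi(Z-z_T)}\,dx,\qquad U_T=\log|D_T|.
$$
The function $U_T$ is subharmonic on $\mathbb C$, with $U_T(0)=0$ and $U_T(\xi)\le|\xi|$. By the sub-mean value inequality, the average of $|U_T|$ over the disc $B_r=\{|\xi|<r\}$ is at most $2r$. The gradient estimate for subharmonic functions, which follows from the Riesz decomposition, then gives
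$$
\int_{B_r}|\nabla U_T|\le\frac Cr\int_{B_{2r}}|U_T|\le Cr^2
$$
with absolute constants.

Choose $\zeta$ uniformly at random in $B_{r_0}$, and put $\xi_T=\zeta+\overline{z_T}$. The preceding bounds imply
$$
\mathbb E|U_T(\xi_T)|\le Cr_0,\qquad \mathbb E|U_T(\xi_T+y)-U_T(\xi_T)|\le C|y|\quad\text{for }|y|\le8r_0.
$$
Let $X_{T,r}=\sup_{|y|\le r}\big(U_T(\xi_T+y)-U_T(\xi_T)\big)$. By subharmonicity, it is at most four times the average of $|U_T(\xi_T+y)-U_T(\xi_T)|$ over $|y|\le2r$. Thus $\mathbb EX_{T,r}\le Cr$ for $r\le4r_0$.

Call $T$ *good* if
$$
U_T(\xi_T)\ge-Rr_0\quad\text{and}\quad X_{T,r}\le r^2/16\quad\text{for all }r=2^iR\le4r_0,\ i\ge1.
$$
By Markov's inequality and a geometric sum, $T$ fails to be good with probability at most $C/R\le1/2$. Fix $\zeta$ for which at least half of $S_0$ is good, and let $S$ be the set of good squares.

*Step 3: diagonal dominance.* For $K\in S$, consider the complex-valued $\mathbf A$-harmonic function
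$$
v_K=\exp\big(\xi_KZ-|z_K|^2/2\big).
$$
It satisfies $\|v_K\|_{H^1(Q)}\le e^{CM^2}$. Its average over $T\in S$ is
$$
E_{TK}=\exp\big(\zeta z_T+\overline{z_K}z_T-|z_K|^2/2\big)D_T(\xi_K).
$$
Since $T$ is good, $|E_{TT}|\ge e^{-r_0^2-Rr_0}\ge e^{-CM^2}$.

For $K\ne T$, put $t=|z_K-z_T|\in[R,2r_0]$, and choose $r=2^iR$ with $t<r\le2t$. Then
$$
\frac{|E_{TK}|}{|E_{TT}|}=e^{-t^2/2}\,\frac{|D_T(\xi_K)|}{|D_T(\xi_T)|}\le e^{-t^2/2+r^2/16}\le e^{-t^2/4}.
$$
The points are $R$-separated, so $\sum_{K\ne T}|E_{TK}|\le|E_{TT}|/2$ if $R$ is large enough.

For $g=\sum_{T\in S}g_T\chi_T$, it follows that
$$
\sum_{K\in S}\Big|\int_Qgv_K\,dx\Big|\ge\frac1{2M^2}\sum_{T\in S}|g_T||E_{TT}|\ge e^{-CM^2}\|g\|_{L^2(Q)}.
$$
Taking real and imaginary parts of $v_K$ bounds the left side by $M^2e^{CM^2}\sigma_Q(g)$. This proves Lemma 4.1(b). ∎
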